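# A volume law for density estimation under smoothness and differential inequalities, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density on a cube of $\mathbb R^d$ that lies in a Besov ball $B^\alpha_{p,\infty}$, $p\ge1$, and satisfies a strictly feasible system of homogeneous linear differential inequalities with constant coefficients. The loss is the $\mathbb L^1$ distance on an interior cube. We attach to the system an effective dimension $D$, the growth exponent of a volume in frequency space. We prove that the minimax risk is $n^{-\alpha/(2\alpha+D)+o(1)}$ for every such system when $d\le4$. In any dimension, the same holds for elliptic systems, for systems of products of directional derivatives, and for a single inequality of order two or of odd order. One estimator attains these rates without knowing $\alpha$ or the inequalities. For all systems the formula is a lower bound, and the shape improves the exponent exactly when its order exceeds $\alpha$. The formula fails for an inequality of order four in dimension 256.

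## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $f$ on $\Omega=(-1,1)^d$. We ask how much a hypothesis on the shape of $f$ is worth when $f$ is already known to be smooth.

Sart [Sar24] asks whether these two kinds of hypotheses can together give a faster rate than either alone. He answers the question on the line, for the $\mathbb L^1$ loss, Besov smoothness and $s$-monotone tails. The gain he finds is due to heavy tails. Without them, dimension one offers no such gain, in line with a negative result of Kiefer [Kie82].

In several dimensions there are many more shapes. Monotonicity, $s$-monotonicity in some coordinates, convexity, separate convexity, supermodularity and subharmonicity can all be written as

$$Q(\partial)f\ge0\quad\text{for all }Q\in\mathscr P,\tag{1}$$

where $\mathscr P$ is a set of homogeneous polynomials. We look for a rule that reads the minimax rate off $\mathscr P$.

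Earlier work treats these constraints one at a time. Rates or entropy bounds are known for convex functions [Bro76], block decreasing densities [BD03], multivariate distribution functions [BGL07] and $s$-monotone densities [GW09]. The closest result to ours is that of [HMRR20], who combine Hölder smoothness with supermodularity of $\log f$ in the plane. Gains from combining log-concavity with smoothness appear in [FGKS21].

A separate literature relates statistical complexity to differential operators. Symbols determine the entropy and minimax risk of the ellipsoids associated with hypoelliptic operators [AB26]. Rates for regression under an approximate linear equation are obtained in [Dou26]. An inequality is of a different nature: it only makes $Q(\partial)f$ a measure of locally bounded mass, so the class is not an ellipsoid.

Our rule is the following. Among the frequencies $|\xi|\le\Lambda$, keep those at which a slowly modulated wave of amplitude $\Lambda^{-\alpha}$ changes each $Q(\partial)f$ by a bounded amount. Write their volume as $\Lambda^{D+o(1)}$. The *volume law* says that the minimax risk is $n^{-\alpha/(2\alpha+D)+o(1)}$. For strictly feasible systems, $p\geq1$ and a loss measured away from the boundary, we prove three things.

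1. The law holds for every system when $d\le4$. It also holds for large families in any dimension, including all the shapes named above. A single estimator attains it (Theorem 4).
2. For every system in every dimension, the shape improves the exponent if and only if its order exceeds $\alpha$. If the polynomials also have a common non-zero real root, the combination beats each hypothesis alone, although the support is compact (Corollary 5).
3. The law is not universal (Theorem 6).

We determine exponents only, and make no claim of computational efficiency.

Throughout, $K=[-\tau,\tau]^d$ for a fixed $\tau\in(0,1)$, and $d_1(f,g)=\int_K|f-g|$. We write $B_r$ for the centred Euclidean ball of radius $r$, and $\|u\|$ for the supremum of a polynomial $|u|$ on $[-1,1]^d$. The positive constants $c,C$ may change between lines. They may depend on all fixed parameters, but not on $n$, on $\Lambda$ or on the function under study.

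## 2. Estimation procedure

### 2.1. Candidates

We view $\Omega$ as a subset of $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and put $U=(-\tau',\tau')^d$, where $\tau'=(1+\tau)/2$. Let $P=(P_1,\dots,P_J)$ be a list of real homogeneous polynomials. We denote by $\mathcal G(P,\Lambda,R)$ the set of real trigonometric polynomials $g$ with frequencies in $B_\Lambda$ such that

$$\|g\|_{\mathbb L^1(\mathbb T^d)}\le R,\qquad \max_j\|P_j(\partial)g\|_{\mathbb L^1(U)}\le R .$$

For each $P$ with rational coefficients and all positive integers $\Lambda,R,\nu$, fix a smallest $1/\nu$-net of this set for $d_1$. A net need not be contained in the set it covers. The candidates are the elements of all these nets, listed with repetition.

Write $(P,\Lambda,R,\nu)$ as a word over a finite alphabet, with integers in decimal notation and a final stop symbol. The weight $\gamma(g)$ of a candidate is the log-cardinality of its net, plus the length of this word times the log-size of the alphabet. Kraft's inequality gives $\sum_ge^{-\gamma(g)}\le1$.

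### 2.2. Selection

We use a penalized form of the minimum distance method of [Yat85, DL01]. Put $\varphi_{g,g'}=\operatorname{sign}(g-g')\mathbf 1_K$, $\operatorname{pen}(g)=\sqrt{2\gamma(g)/n}$ and

$$\operatorname{crit}(g)=\operatorname{pen}(g)+\sup_{g'}\Big[\Big|\int g\varphi_{g,g'}-\frac1n\sum_{i=1}^n\varphi_{g,g'}(X_i)\Big|-\operatorname{pen}(g')\Big]_+ .$$

The estimator $\hat f$ is the first candidate whose criterion is within $1/n$ of the infimum. It depends only on the data, $d$ and $\tau$. The following bound is of a standard type and is proved in Section 5.1.

**Proposition 1.** *For every density $f$,*

$$\mathbb E\,d_1(f,\hat f)\le\inf_g\{3d_1(f,g)+2\operatorname{pen}(g)\}+7/\sqrt n .$$

## 3. Classes of functions

### 3.1. Smoothness condition

Let $\alpha>0$, $p\in[1,\infty]$ and $k=\lfloor\alpha\rfloor+1$. With $\Delta_h^k$ the difference of order $k$ and step $h$, the Besov norm is

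$$\|f\|_{\alpha,p}=\|f\|_{\mathbb L^p(\Omega)}+\sup_{h\ne0}|h|^{-\alpha}\|\Delta_h^kf\|_{\mathbb L^p(\Omega\cap(\Omega-kh))}.$$

### 3.2. Shape constraint

A *shape constraint of order $s$* is a set $\mathscr P$ of non-zero real homogeneous polynomials of positive degrees, the largest degree being $s$, which is strictly feasible. This means that some polynomial $q$ satisfies

$$Q(\partial)q(0)\ge\|Q\|\quad\text{for all }Q\in\mathscr P.\tag{2}$$

Condition (2) rules out hidden equalities. It holds whenever $\mathscr P$ is linearly independent. It also holds for convexity, where $\mathscr P=\{\langle v,\cdot\rangle^2:v\neq0\}$.

For $R\ge2$, let $\mathscr F$ be the set of densities on $\Omega$ with $\|f\|_{\alpha,p}\le R$ that satisfy (1) in the sense of distributions. The minimax risk is

$$\mathcal R_n=\inf_{\tilde f}\sup_{f\in\mathscr F}\mathbb E\,d_1(f,\tilde f).$$

We fix a basis $P_1,\dots,P_J\in\mathscr P$ of the span of $\mathscr P$ and write $s_j=\deg P_j$.

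A *block* is a finite vector $H$ of real homogeneous polynomials of a common degree $e$ such that, for some matrices $L_1,\dots,L_e$,

$$c|H(\xi)|\le|L_1\xi|\cdots|L_e\xi|\le C|H(\xi)|\quad\text{on }\mathbb R^d.$$

We call $\mathscr P$ *flat* if its span is generated by the entries of finitely many blocks. Any product of directional derivatives and partial Laplacians is a block. All the shapes named in the introduction are flat, and a union of flat constraints is flat.

### 3.3. Effective dimension

Let $\mathbb C_N[x]$ be the space of complex polynomials of degree at most $N$. For $\xi\in\mathbb R^d$, set

$$\sigma_N(\xi)=\min_{u\in\mathbb C_N[x],\ \|u\|=1}\ \max_j\|P_j(\partial+i\xi)u\|,\qquad v_N(\Lambda,t)=\operatorname{vol}\{\xi\in B_\Lambda:\sigma_N(\xi)\le t\}.$$

Thus $\sigma_N(\xi)$ measures how well a wave $u(x)e^{i\langle\xi,x\rangle}$ can solve the equations $P_j(\partial)g=0$. Such waves are the classical building blocks for constant-coefficient systems [Ehr70]. Note that $\sigma_0(\xi)=\max_j|P_j(\xi)|$. We also put

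$$Z(\Lambda)=\{\xi\in B_\Lambda:\sigma_0(\xi)\le\Lambda^\alpha\},\qquad D^\flat=\limsup_{\Lambda\to\infty}\frac{\log\operatorname{vol}(Z(\Lambda)+B_1)}{\log\Lambda}.$$

**Proposition 2.** *For every $N$ and $A>0$, the limit*

$$D_N=\lim_{\Lambda\to\infty}\frac{\log v_N(\Lambda,A\Lambda^\alpha)}{\log\Lambda}$$

*exists and does not depend on $A$. The effective dimension $D=\sup_ND_N$ satisfies $d\min\{1,\alpha/s\}\le D\le d$ and $D^\flat\le D$.*

In particular, $D$ does not depend on the basis. For one inequality, $D$ is expressed through the real log canonical threshold of the polynomial,

$$\ell=\lim_{y\to0}\frac{\log\operatorname{vol}\{\xi\in B_1:|Q(\xi)|\le y\}}{\log y}.$$

**Proposition 3.** *Let $\mathscr P=\{Q\}$ have order $s>\alpha$. Then $\ell\ge1/s$ and*

$$D\le d-\min\{1,\ell(s-\alpha)\},$$

*with equality if $Q$ changes sign.*

These propositions are proved in Sections 5.2 and 5.3.

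## 4. Main results

### 4.1. The volume law

Let $s_*$ be the smallest degree in $\mathscr P$ that exceeds $\max\{1,\alpha\}$, with $s_*=\infty$ if there is none. Put $\bar D=\max\{D,\ d-2(s_*-\alpha)\}$.

**Theorem 4.** *For every shape constraint and all $\alpha>0$, $p\in[1,\infty]$, $R\ge2$,*

$$n^{-\alpha/(2\alpha+D)-o(1)}\le\mathcal R_n\le\sup_{f\in\mathscr F}\mathbb E\,d_1(f,\hat f)\le n^{-\alpha/(2\alpha+\bar D)+o(1)}.\tag{3}$$

*In each of the following cases $\bar D$ may be replaced by $D$, so that the volume law holds and $\hat f$ attains it.*

1. *Every element of $\mathscr P$ has degree $1$ or degree at least $d/2$. This is always so when $d\le4$.*
2. *$\mathscr P$ is flat. Then $D=D^\flat$.*
3. *The system is elliptic: its elements of degree $s$ have no common real zero except $0$. Then $D=d\min\{1,\alpha/s\}$.*
4. *All elements have the same degree, and their common real zero set has dimension at least $d-2$.*

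The upper bounds are proved in Section 6 and the lower bound in Section 7.1.

Case 4 contains every single inequality whose polynomial changes sign, hence every one of odd order. By Proposition 3, its minimax risk is

$$\mathcal R_n=n^{-\alpha/(2\alpha+d-\min\{1,\ \ell(s-\alpha)_+\})+o(1)}.$$

A quadratic form either changes sign or is a block. So the law holds for every single inequality of order at most three.

Here are some examples, with $\alpha<s$ and $d\ge2$.

| Constraint | Effective dimension $D$ |
|---|---|
| Convex, separately convex or subharmonic | $d\alpha/2$ |
| $s$-monotone in each of $m$ coordinates | $d-m+m\alpha/s$ |
| Supermodular: $\partial_i\partial_jf\ge0$ for $i\ne j$ | $\max\{1,d\alpha/2\}$ |
| $\partial_1^2f\ge\partial_2^2f+\dots+\partial_d^2f$ | $d-\min\{1,2-\alpha\}$ |
| $\partial_1^2\partial_3f\ge\partial_2^3f$, with $d=3$ | $3-\min\{1,5(3-\alpha)/6\}$ |

The last two lines use $\ell=1$ and $\ell=5/6$, the threshold of a cusp. For the third, consider the points of $Z(\Lambda)+B_1$ whose largest coordinate is of order $y\in[1,\Lambda]$. Their volume is of order $y\max\{1,\min(y,\Lambda^\alpha/y)\}^{d-1}$, and one maximizes over $y$. Thus supermodular densities are estimated with the same exponent as convex ones as soon as $\alpha\ge2/d$.

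### 4.2. When does the shape help?

**Corollary 5.** *Consider any shape constraint of order $s$, in any dimension.*

1. *If $\alpha\ge s$, then $\mathcal R_n=n^{-\alpha/(2\alpha+d)+o(1)}$, as under smoothness alone.*
2. *If $\alpha<s$, then*
$$n^{-s/(2s+d)-o(1)}\le\mathcal R_n\le n^{-\alpha/(2\alpha+d-1+\alpha/s)+o(1)}.$$
3. *If the polynomials have a common real zero other than $0$, the minimax risk under (1) alone is $n^{-o(1)}$.*

*Proof.* If $\alpha\ge s$, then $D=\bar D=d$. If $\alpha<s$, the lower bound follows from $D\ge d\alpha/s$. For the upper bound, keep only one inequality of order $s$. Proposition 3 gives $\bar D\le d-1+\alpha/s$ for this larger class. In the last case, $Z(\Lambda)$ contains a segment of length $\Lambda$, so $D\ge D^\flat\geq1$ for every $\alpha$. Let $\alpha\to0$ in the lower bound of (3). □

Both bounds of the second point are attained, by the second line of the table with $m=d$ and $m=1$.

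### 4.3. A constraint for which the law fails

Identify $\mathbb R^{256}$ with the space of $16\times16$ matrices. Let $Q(\xi)$ be the sum of the squares of the $2\times2$ minors of $\xi$.

**Theorem 6.** *Let $\mathscr P=\{Q\}$, $\alpha=3$, $p\in[1,\infty]$ and $R\geq2$. Then $\alpha/(2\alpha+D)=1/66=127/8382$, whereas for large $n$*

$$\mathcal R_n\ge c\,n^{-127/8384}/\log n .$$

Some restriction is therefore needed in Theorem 4, and four is the lowest order at which a single inequality can violate the law. The proof, in Section 7.2, lets $Q(\partial)f$ concentrate near points. Each point emits a wave of large $\mathbb L^1$ norm. This mechanism is familiar from the failure of $\mathbb L^p$ estimates for the wave equation [Lit63]. We do not know the exact exponent in this example, nor the lowest dimension in which the law can fail.

## 5. Proofs of Sections 2 and 3

### 5.1. Proof of Proposition 1

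We have $d_1(g,g')=\int(g-g')\varphi_{g,g'}$. Inserting the empirical mean of $\varphi_{g,g'}$ gives $d_1(g,g')\le\operatorname{crit}(g)+\operatorname{crit}(g')$. Hence $d_1(\hat f,g)\le2\operatorname{crit}(g)+1/n$.

Moreover, $\operatorname{crit}(g)\le d_1(f,g)+\operatorname{pen}(g)+W$, where

$$W=\sup_{g'}\Big[\Big|\int f\varphi_{g,g'}-\frac1n\sum_i\varphi_{g,g'}(X_i)\Big|-\operatorname{pen}(g')\Big]_+ .$$

Hoeffding's inequality and a union bound give $\mathbb P(W>x)\le2e^{-nx^2/2}$. So $\mathbb EW\le\sqrt{2\pi/n}$. □

### 5.2. Proof of Proposition 2

The function $\sigma_N$ is continuous, and it is semialgebraic by the Tarski–Seidenberg theorem. Since $\sigma_N\le\sigma_0\le C(1+|\xi|)^s$, we have for $b>0$ and large $\Lambda$

$$c\Lambda^{d\min\{1,b/s\}}\le v_N(\Lambda,\Lambda^b)\le C\Lambda^d.$$

We use the theorem of [CLR00]: the volumes of the bounded fibres of a semialgebraic family form a polynomial in globally subanalytic functions of the parameter and their logarithms. With one parameter $\Lambda$, Puiseux expansions then show that a positive volume is asymptotic to $c\Lambda^a(\log\Lambda)^{a'}$ for some $a,a'$. This also justifies the definition of $\ell$.

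For rational $b$, it follows that $\log v_N(\Lambda,\Lambda^b)/\log\Lambda$ has a limit $F(b)\in[0,d]$. Given $\eta>0$, take a rational $b$ with $b<\alpha<(1+\eta)b$. For large $\Lambda$,

$$v_N(\Lambda,\Lambda^b)\le v_N(\Lambda,A\Lambda^\alpha)\le v_N(\Lambda^{1+\eta},\Lambda^{(1+\eta)b}).$$

All limit points, for all $A$, therefore lie in $[F(b),(1+\eta)F(b)]$, an interval of length at most $\eta d$. This proves the existence of $D_N$ and its bounds.

To compare $D^\flat$ with $D$, put $r=\Lambda^{-\eta}$ and take $N\ge s/\eta$. Let $\xi'\in Z(\Lambda)$ and $|\xi-\xi'|\le r$. Let $u$ be the Taylor polynomial of degree $N$ of $e^{i\langle\xi'-\xi,x\rangle}$. The remainder and its derivatives up to order $s$ are $O(r^{N+1})$ on $\Omega$, and $\|u\|\ge1$. Hence

$$\sigma_N(\xi)\le\Lambda^\alpha+C\Lambda^sr^{N+1}\le C\Lambda^\alpha.$$

A covering argument now gives

$$\operatorname{vol}(Z(\Lambda)+B_1)\le Cr^{-d}\operatorname{vol}(Z(\Lambda)+B_r)\le C\Lambda^{\eta d}v_N(2\Lambda,C\Lambda^\alpha).$$

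So $D^\flat\le D+\eta d$ for all $\eta>0$. □

### 5.3. Proof of Proposition 3

We first note that, for any fixed $A$,

$$\sum_{\mathbf a\ne0}|\partial^{\mathbf a}Q(\xi)|\le A|Q(\xi)|\quad\Longrightarrow\quad\sigma_N(\xi)\ge c|Q(\xi)|.\tag{4}$$

Indeed, Taylor's formula gives $Q(\partial+i\xi)=Q(i\xi)(\mathrm{Id}+T)$ on $\mathbb C_N[x]$, where $T$ is bounded and lowers the degree. The inverse $\sum_{j\le N}(-T)^j$ of $\mathrm{Id}+T$ is then bounded.

Choose finitely many unit vectors $v$ with $Q(v)\ne0$ such that, for each $j\le s$, the operators $\partial_v^j$ span the derivatives of order $j$. On a line parallel to $v$, $Q$ is a polynomial of degree $s$ with leading coefficient $Q(v)$. So $\{|Q|\le y\}$ has length at most $Cy^{1/s}$ on this line, which gives $\ell\ge1/s$.

At the points of the line at distance at least $1$ from the complex roots, $|\partial_v^jQ|\le s^j|Q|$. The other points have total length at most $2s$. By Fubini's theorem, the hypothesis of (4) holds on $B_\Lambda$ outside a set of volume $C\Lambda^{d-1}$. Therefore

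$$v_N(\Lambda,\Lambda^\alpha)\le C\Lambda^{d-1}+v_0(\Lambda,C\Lambda^\alpha).$$

By homogeneity $D_0=d-\ell(s-\alpha)$, and the upper bound follows. If $Q$ changes sign, its zero set is a cone of dimension $d-1$. Then $D\ge D^\flat\ge d-1$, and also $D\ge D_0$. □

## 6. Proof of the upper bounds in Theorem 4

### 6.1. Preliminary results

We write $t=\Lambda^\alpha$. A number $\beta>0$ is *admissible* if, for all $R',\eta>0$ and all large $\Lambda$, the set $\mathcal G(P,\Lambda,R')$ has a $d_1$-net of radius $\Lambda^\eta/t$ and log-cardinality at most $\Lambda^{\beta+\eta}$. The next three lemmas are proved in Section 6.3.

**Lemma 1.** *If $\beta$ is admissible, then $\sup_{f\in\mathscr F}\mathbb E\,d_1(f,\hat f)\le n^{-\alpha/(2\alpha+\beta)+o(1)}$.*

Define

$$\Gamma=\{\xi\in B_\Lambda:|P_j(\xi)|\le t\text{ whenever }s_j=1\},\qquad I_N=\int_\Gamma\min\{1,t^2/\sigma_N^2(\xi)\}\,\mathrm d\xi.$$

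**Lemma 2.** *Let $\eta\in(0,1)$ and $N\ge(s+d+\alpha)/\eta$. For large $\Lambda$, the set $\mathcal G(P,\Lambda,R')$ has a net of radius $C/t$ and log-cardinality at most $C(1+\Lambda^{2\eta d}I_N)\log\Lambda$.*

**Lemma 3.** *If $\mathscr P$ is flat, then $D^\flat$ is admissible.*

### 6.2. Proof of the upper bounds

For $w\ge t$, let $V(w)=\operatorname{vol}\{\xi\in\Gamma:\sigma_N(\xi)\le w\}$. As $\sigma_N\le C\Lambda^s$ on $\Gamma$, a dyadic decomposition gives

$$I_N\le C\log\Lambda\ \sup_{w\ge t}\,(t/w)^2V(w).\tag{5}$$

We claim that, for $1\le\lambda\le\Lambda$,

$$V(w)\le\lambda^d\,v_N\big(\Lambda/\lambda,\ C\max\{w\lambda^{-s_*},(\Lambda/\lambda)^\alpha\}\big),\tag{6}$$

where the term $w\lambda^{-s_*}$ is absent if $s_*=\infty$.

Let $\xi\in\Gamma$ satisfy $\sigma_N(\xi)\le w$, and let $u$ attain the minimum. Take $x_0\in[-1,1]^d$ with $|u(x_0)|=1$ and set $\tilde u(x)=u(x_0+x/\lambda)$. Then $1\le\|\tilde u\|\le C$ and

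$$P_j(\partial+i\xi/\lambda)\tilde u=\lambda^{-s_j}\,[P_j(\partial+i\xi)u](x_0+\cdot/\lambda).$$

We bound the norm of this polynomial according to $s_j$.

- If $s_j\ge s_*$, it is at most $Cw\lambda^{-s_*}$.
- If $s_j\le\alpha$, it is at most $C(\Lambda/\lambda)^{s_j}\le C(\Lambda/\lambda)^\alpha$.
- If $s_j=1>\alpha$, it is at most $C(1+t/\lambda)\le C(\Lambda/\lambda)^\alpha$, because $\xi\in\Gamma$.

This proves (6). If $s_*=\infty$, the choice $\lambda=1$ gives $I_N\le\Lambda^{D+o(1)}$, and Lemmas 1 and 2 conclude. In the next two paragraphs $s_*$ is finite.

*The general bound.* Take $\lambda=(w/t)^{1/(s_*-\alpha)}$, so that $w\lambda^{-s_*}=(\Lambda/\lambda)^\alpha$. By Proposition 2, $v_N(x,Cx^\alpha)\le C'x^{D+\eta}$ for all $x\ge1$. If $\lambda\le\Lambda$, (6) yields

$$(t/w)^2V(w)\le C\lambda^{d-2(s_*-\alpha)}(\Lambda/\lambda)^{D+\eta}\le C\Lambda^{\bar D+\eta}.$$

If $\lambda>\Lambda$, the same final bound follows from $V(w)\le C\Lambda^d$. By (5) and Lemma 2, $\bar D$ is admissible.

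*Case 1.* Here $s_*\ge d/2$. Take $\lambda=(w/t)^{2/d}$, so that $w\lambda^{-s_*}\le t$. If $\lambda\le\Lambda$, (6) gives $(t/w)^2V(w)\le v_N(\Lambda,Ct)$. Otherwise $(t/w)^2V(w)\le C$. So $D$ is admissible.

*Case 2.* Apply Lemma 3 and recall that $D^\flat\le D$. The lower bound in (3) forces $D=D^\flat$.

*Case 3.* The elements of degree $s$ form a flat constraint, with one block and all $L_i$ equal to the identity. Its exponent $D^\flat$ is $d\min\{1,\alpha/s\}$, and its class contains $\mathscr F$. This gives the upper bound with that exponent. Proposition 2 and the lower bound in (3) show that it equals $D$.

*Case 4.* We may assume $s_*=s>\alpha$. The zero set contains a smooth piece of codimension at most two inside $B_1$. Hence $\operatorname{vol}\{\xi\in B_1:\sigma_0(\xi)\le y\}\ge cy^2$ for small $y$. By homogeneity $D_0\ge d-2(s-\alpha)$, so $\bar D=D$. □

### 6.3. Proofs of Section 6.1

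Put $\rho=\Lambda^\eta$ with $\eta\in(0,1)$. Let $T_m$ be the Fourier multiplier on $\mathbb T^d$ with symbol $m$. Its kernel is the periodization of the inverse Fourier transform $\check m$.

Suppose that $m$ is supported in $B_{C\Lambda}$ and that $|\partial^{\mathbf a}m|\le C_{\mathbf a}\rho^{-|\mathbf a|}$ for all $\mathbf a$. Integration by parts gives $|\check m(x)|\le C_r\Lambda^d(\rho|x|)^{-r}$ for every $r$. So, for a fixed open set $U'\supset K$ and any $h$ with $\|h\|_{\mathbb L^1(\mathbb T^d)}\le C\Lambda^s$,

$$\sup_K|T_mh-T_m(h\mathbf 1_{U'})|\le C/t.\tag{7}$$

By Bernstein's inequality, this applies to the derivatives of order at most $s$ of any $g\in\mathcal G(P,\Lambda,R')$.

#### 6.3.1. Proof of Lemma 1

Take $\Lambda=\lceil n^{1/(2\alpha+\beta)}\rceil$. Let $F$ be the periodic extension of $f\mathbf 1_\Omega$. Let $\phi$ be a real Schwartz function with integral $1$ and spectrum in $B_1$. Put

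$$g(x)=\sum_{l=1}^k(-1)^{l+1}\binom kl\int F(x+ly/\Lambda)\phi(y)\,\mathrm dy.$$

This is a trigonometric polynomial with frequencies in $B_\Lambda$ and bounded $\mathbb L^1$ norm. We have $F-g=(-1)^k\int\Delta^k_{y/\Lambda}F\,\phi(y)\,\mathrm dy$. Also $\|\Delta_h^kF\|_{\mathbb L^1(K)}\le C|h|^\alpha$, by smoothness for small $h$ and trivially for other $h$. Hence $d_1(f,g)\le C/t$.

Each $P_j(\partial)f$ is a non-negative measure. Its mass on a compact subset of $\Omega$ is at most $\int fP_j(-\partial)\chi\le C$, where $\chi\ge0$ is a test function equal to $1$ on that subset.

Write $g=F*\Phi$ and split $\Phi=\Phi'+\Phi''$ with a fixed smooth cut-off, so that $\Phi'$ is supported in $B_{(1-\tau')/2}$ and $\Phi''$ vanishes near $0$. Then $\|\Phi'\|_1\le C$ and $\|P_j(\partial)\Phi''\|_1\le C$. On $U$,

$$P_j(\partial)g=(P_j(\partial)f)*\Phi'+F*P_j(\partial)\Phi''.$$

So $g\in\mathcal G(P,\Lambda,C_1)$ for a constant $C_1$.

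Let $P'$ be obtained by rounding the coefficients of $P$ to multiples of $\Lambda^{-s}$. Bernstein's inequality gives integer constants $C_2,C_3$ with

$$\mathcal G(P,\Lambda,C_1)\subset\mathcal G(P',\Lambda,C_2)\subset\mathcal G(P,\Lambda,C_3).$$

For $\eta<\alpha$, the net indexed by $(P',\Lambda,C_2,\lfloor\Lambda^{\alpha-\eta}\rfloor)$ thus contains a candidate within $C\Lambda^{\eta-\alpha}$ of $f$. Its weight is at most $\Lambda^{\beta+\eta}+C\log\Lambda$. Apply Proposition 1 and let $\eta\to0$. □

#### 6.3.2. Proof of Lemma 2

Let $g\in\mathcal G(P,\Lambda,R')$. Fix an open cube $U'\supset K$ whose closure lies in $U$.

*Step 1: first-order inequalities.* Write $P_j(\xi)=\langle b_j,\xi\rangle$ when $s_j=1$. Let $\phi_1$ be a real Schwartz function on $\mathbb R$ with integral $1$ and spectrum in $[-1,1]$. Put

$$g'(x)=\int g\Big(x+t^{-1}\sum_{s_j=1}y_jb_j\Big)\prod_{s_j=1}\phi_1(y_j)\,\mathrm dy.$$

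The frequencies of $g'$ lie in $\Gamma$. When $|y|\le ct$, the translate in the integral is within $R'\sum_j|y_j|/t$ of $g$ for $d_1$. Its image under each $P_j(\partial)$ has norm at most $R'$ in $\mathbb L^1(U')$. The other values of $y$ carry a weight smaller than any negative power of $\Lambda$. Hence

$$d_1(g,g')\le C/t,\qquad\|g'\|_{\mathbb L^1(\mathbb T^d)}\le C,\qquad\|P_j(\partial)g'\|_{\mathbb L^1(U')}\le C_0.$$

*Step 2: a local inverse.* Suppose $\sigma=\sigma_N(\zeta)\ge1$ and $|\zeta|\le\Lambda$. For $u\in\mathbb C_N[x]$ we have $|u(0)|\le\sigma^{-1}\max_j\|P_j(\partial+i\zeta)u\|$. By the Hahn–Banach theorem, there are polynomials $G_j$ of degree at most $N$, with coefficients bounded by $1/\sigma$, such that

$$u(0)=\sum_j[G_j(\partial)P_j(\partial+i\zeta)u](0)\quad\text{for all }u\in\mathbb C_N[x].$$

So $\sum_jG_j(z)P_j(z+i\zeta)-1$ has no term of degree at most $N$. It follows that

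$$\Big|\sum_jG_j(z)P_j(z+i\zeta)-1\Big|\le C\Lambda^s|z|^{N+1}\quad\text{for }|z|\le1.\tag{8}$$

*Step 3: decomposition.* Take a smooth partition of unity $\psi_l(\xi)=\psi(\xi/\rho-l)$, $l\in\mathbb Z^d$, with $\psi$ compactly supported. Keep only the indices for which the support of $\psi_l$ meets $\Gamma$. For large $\Lambda$, the corresponding cubes $\rho^{-1}(l+[0,1]^d)$ are contained in $\Gamma$.

Let $\zeta_l$ maximize $\sigma_N$ on the cube of index $l$, and put $w_l=\sigma_N(\zeta_l)$. Then

$$\sum_l\min\{1,t^2/w_l^2\}\le\rho^dI_N.\tag{9}$$

When $w_l>t$, let $G_{l,j}$ be the polynomials of Step 2 at $\zeta_l$. Define

$$m_0=\sum_{w_l\le t}\psi_l,\qquad m_j(\xi)=\rho^{-2s_j}\sum_{w_l>t}\psi_l(\xi)\,G_{l,j}(i\xi/\rho^2-i\zeta_l).$$

On the support of $\psi_l$ we have $|\xi/\rho^2-\zeta_l|\le C/\rho$. By homogeneity and (8), for $\xi\in\Gamma$,

$$\Big|m_0(\xi)+\sum_{j\geq1}m_j(\xi)P_j(i\xi)-1\Big|\le C\Lambda^s\rho^{-N-1}\le C\Lambda^{-d}/t.$$

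The function $g'$ has $O(\Lambda^d)$ non-zero Fourier coefficients, all bounded. The symbols $m_j$ satisfy the hypotheses of (7). With $\mu_j=\mathbf 1_{U'}P_j(\partial)g'$, we obtain, uniformly on $K$,

$$g'=T_{m_0}g'+\sum_{j\geq1}T_{m_j}\mu_j+O(1/t).\tag{10}$$

*Step 4: counting.* By (9), $T_{m_0}g'$ has its frequencies in a fixed set of at most $C\rho^{2d}I_N$ points. Rounding its coefficients to precision $\Lambda^{-d}/t$ gives a net of radius $C/t$ and log-cardinality at most $C\rho^{2d}I_N\log\Lambda$.

For the other terms we use Maurey's sampling argument [Pis81]. Let $E_j$ be the kernel of $T_{m_j}$. Parseval's identity and (9) give

$$\|E_j\|_2^2\le C\rho^d\sum_{w_l>t}w_l^{-2}\le C\rho^{2d}I_N/t^2.$$

Since $\|\mu_j\|_1\le C_0$, the function $T_{m_j}\mu_j$ is the expectation of a random function $\varepsilon C_0E_j(\cdot-Y)$, with $\varepsilon\in\{-1,0,1\}$. The mean of $M$ independent copies has expected squared $\mathbb L^2$ error at most $C_0^2\|E_j\|_2^2/M$. So some mean of $M=\lceil1+C\rho^{2d}I_N\rceil$ such terms is within $1/t$ of $T_{m_j}\mu_j$.

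The Lipschitz constant of $E_j$ is at most $C\Lambda^{d+1}$. We may thus move the points $Y$ to a grid of mesh $\Lambda^{-d-1}/t$, at a cost $C/t$. The number of possible means is then at most $\exp(CM\log\Lambda)$. Insert these nets in (10) and take real parts. □

#### 6.3.3. Proof of Lemma 3

List the matrices of all the blocks, with repetition, as $L_1,\dots,L_r$. Let $\theta$ be a smooth function equal to $1$ on $B_1$ and supported in $B_2$. Put $\theta_0(y)=\theta(y/\rho)$ and $\theta_l(y)=\theta(2^{-l}y/\rho)-\theta(2^{1-l}y/\rho)$ for $l\ge1$. The functions

$$\psi_{\mathbf l}(\xi)=\theta(\xi/\Lambda)\prod_{i=1}^r\theta_{l_i}(L_i\xi)$$

sum to $1$ on $B_\Lambda$, and $O(\log^r\Lambda)$ of them are non-zero.

Call $\mathbf l$ *high* if, for some block $H$, all the indices $l_i$ of that block are positive and the product $w=\prod 2^{l_i}\rho$ over that block exceeds $t$. In this case, with $e$ the degree of $H$, put $m_j=(\sqrt{-1})^{-e}\psi_{\mathbf l}H_j/|H|^2$. Then

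$$T_{\psi_{\mathbf l}}g=\sum_jT_{m_j}H_j(\partial)g.$$

Let $S$ be a linear map sending $B_1$ onto the ellipsoid

$$\Big\{\xi:\ |\xi/\Lambda|^2+\sum_i|L_i\xi/(2^{l_i}\rho)|^2\le1\Big\}.$$

The function $\psi_{\mathbf l}\circ S$ is supported in a fixed ball and has bounded derivatives. The polynomial map $H\circ S/w$ is bounded on $B_1$, so its coefficients are bounded. Its norm is bounded below on the support of $\psi_{\mathbf l}\circ S$. Hence $w\,m_j\circ S$ has bounded derivatives of every order.

The $\mathbb L^1$ norm of an inverse Fourier transform is unchanged by a linear change of variable, so $\|\check m_j\|_1\le C/w$. Since $\|S^{-1}\|\le C/\rho$, the symbol $m_j$ also satisfies the hypotheses of (7). Finally, $H_j$ lies in the span of $\mathscr P$, so $\|H_j(\partial)g\|_{\mathbb L^1(U)}\le C$. We conclude that

$$\|T_{\psi_{\mathbf l}}g\|_{\mathbb L^1(K)}\le C/t.$$

Now suppose that $\mathbf l$ is not high, and let $\xi$ lie in the support of $\psi_{\mathbf l}$. Let $\xi'$ be its orthogonal projection on $\bigcap_{l_i=0}\ker L_i$. Then $|\xi-\xi'|\le C\rho$. Each block either vanishes at $\xi'$ or has norm at most $Ct$ there. So $\xi'\in Z(C\Lambda)$.

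Up to an error $Ct^{-1}\log^r\Lambda$, the function $g$ is therefore a trigonometric polynomial with bounded coefficients and frequencies in $Z(C\Lambda)+B_{C\rho}$. This set contains at most $\rho^d\Lambda^{D^\flat+o(1)}$ lattice points. Round the coefficients as before, and recall that $\eta$ is arbitrary. □

## 7. Proofs of the lower bounds

Both constructions rely on one form of Fano's lemma. We write $h^\circ=h-2^{-d}\int_\Omega h$.

**Lemma 4.** *There is $c_0>0$ with the following property. Let $\Lambda\ge1$ and $M\ge1/c_0$, and let $\Sigma$ contain at least half of $\{0,1\}^M$. For $\delta\in\Sigma$, let $h_\delta$ be a smooth real function such that, on $\Omega$,*

$$|\partial^{\mathbf a}h_\delta|\le c_0\Lambda^{|\mathbf a|-\alpha}\quad(|\mathbf a|\le k),\qquad Q(\partial)h_\delta\ge-c_0\|Q\|\quad(Q\in\mathscr P),\tag{11}$$

*and such that $n\int_\Omega h_\delta^2\le c_0M$. Suppose that $d_1(h_\delta^\circ,h_{\delta'}^\circ)\ge\varepsilon$ whenever $\delta,\delta'\in\Sigma$ differ in at least $M/4$ places. Then $\mathcal R_n\ge\varepsilon/4$.*

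*Proof.* By (2), for small $a>0$ we have $Q(\partial)q\ge\|Q\|/2$ on $a\Omega$, for all $Q\in\mathscr P$. Put $f_0=2^{-d}+c\,[q(a\,\cdot)]^\circ$ with $c$ small. This density satisfies $f_0\ge2^{-d-1}$, $\|f_0\|_{\alpha,p}\le3/2$ and $Q(\partial)f_0\ge c'\|Q\|$.

By (11),

$$|\Delta_y^kh_\delta|\le Cc_0\Lambda^{-\alpha}\min\{1,(\Lambda|y|)^k\}\le Cc_0|y|^\alpha.$$

So $f_0+h_\delta^\circ\in\mathscr F$ if $c_0$ is small. The Kullback divergence of its $n$-sample from that of $f_0$ is at most $2^{d+1}c_0M$.

A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. Hence $\Sigma$ contains at least $e^{M/8}/2$ points at mutual distance at least $M/4$. For small $c_0$, Fano's inequality shows that every test between them errs with average probability at least $1/2$. □

### 7.1. Proof of the lower bound in Theorem 4

Fix $N$ and $0<\beta<D_N$. Put $\Lambda=n^{1/(2\alpha+\beta)}$ and $t=\Lambda^\alpha$, and let $A$ be a large constant. Choose a maximal subset $\Xi$ of $\{\xi\in B_\Lambda:\sigma_N(\xi)\le t\}$ such that the points $0$ and $\pm\xi$, $\xi\in\Xi$, are at mutual distance at least $A$. For large $n$, its size $M$ satisfies $\Lambda^\beta\le M\le C\Lambda^d$.

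For $\xi\in\Xi$, let $g_\xi=u_\xi e^{i\langle\xi,\cdot\rangle}$, where $u_\xi$ attains the minimum defining $\sigma_N(\xi)$. Put $g_{-\xi}=\bar g_\xi$ and $g_0=1$.

Let $\omega\ge0$ be a fixed non-zero test function. Then $\int\omega|g_\xi|^2\in[c,C]$, and integration by parts gives $|\int\omega g_\xi\bar g_{\xi'}|\le C|\xi-\xi'|^{-d-1}$. The off-diagonal row sums of the Gram matrix are therefore $O(A^{-d-1})$. Apply this with one $\omega\le\mathbf 1_K$ and one $\omega\ge\mathbf 1_\Omega$. For $A$ large, and with sums over $\{0\}\cup\Xi\cup-\Xi$, we get

$$c\sum|a_\xi|^2\le\int_K\Big|\sum a_\xi g_\xi\Big|^2\le\int_\Omega\Big|\sum a_\xi g_\xi\Big|^2\le C\sum|a_\xi|^2.\tag{12}$$

Define

$$h_\delta=\kappa\sum_{\xi\in\Xi}(2\delta_\xi-1)\operatorname{Re}g_\xi,\qquad\kappa=\frac{c_1}{t\sqrt{M\log\Lambda}}.$$

On $\Omega$ we have $|\partial^{\mathbf a}g_\xi|\le C\Lambda^{|\mathbf a|}$ and $|P_j(\partial)g_\xi|\le t$. Draw $\delta$ uniformly and apply Hoeffding's inequality on a grid of mesh $\Lambda^{-C}$. With probability at least $1/2$,

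$$|\partial^{\mathbf a}h_\delta|\le Cc_1\Lambda^{|\mathbf a|-\alpha}\quad(|\mathbf a|\le k),\qquad|P_j(\partial)h_\delta|\le Cc_1\quad(j\le J)$$

on all of $\Omega$. Every $Q\in\mathscr P$ is a combination of the $P_j$ with coefficients $O(\|Q\|)$. So (11) holds for these $\delta$ if $c_1$ is small.

By (12), $n\int_\Omega h_\delta^2\le C\Lambda^\beta/\log\Lambda=o(M)$. If two of these vectors $\delta,\delta'$ differ in at least $M/4$ places, (12) also gives

$$d_1(h_\delta^\circ,h_{\delta'}^\circ)\ge\frac{\int_K(h_\delta^\circ-h_{\delta'}^\circ)^2}{\sup_K|h_\delta^\circ-h_{\delta'}^\circ|}\ge c\kappa^2Mt\ge\frac c{t\log\Lambda}.$$

Lemma 4 yields $\mathcal R_n\ge cn^{-\alpha/(2\alpha+\beta)}/\log n$. By the choice of $N$, the number $\beta$ can be taken arbitrarily close to $D$. □

### 7.2. Proof of Theorem 6

Here $d=256$. Let $\operatorname{dist}(\xi)$ be the distance from $\xi$ to the cone of matrices of rank at most one. This cone has dimension $31$ and is smooth away from $0$. So, for all $r,y>0$,

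$$\operatorname{vol}\{r/2\le|\xi|\le r,\ \operatorname{dist}(\xi)\le y\}\le Cr^{31}y^{225}.\tag{13}$$

In terms of the singular values $\varsigma_i$ of $\xi$, we have $Q(\xi)=\sum_{i<j}\varsigma_i^2\varsigma_j^2$. Thus $Q(\xi)$ is comparable to $|\xi|^2\operatorname{dist}(\xi)^2$.

*The effective dimension.* We have $|\nabla Q|\le C|\xi|Q^{1/2}$, and the higher derivatives are $O(1+|\xi|^2)$. So (4) applies when $\operatorname{dist}(\xi)\ge1$. By (13), summing over dyadic $r\ge\Lambda^{3/4}$,

$$v_N(\Lambda,\Lambda^3)\le C\Lambda^{31}+C\Lambda^{192}+C\sum_rr^{31}(\Lambda^{3/2}/r)^{225}\le C\Lambda^{192}.$$

With Proposition 2, this gives $D=192$ and $\alpha/(2\alpha+D)=1/66$.

*A point source.* Let $\phi$ be the standard Gaussian density and define $E$ by $\hat E=\hat\phi/Q$. By (13), $(1+|\xi|)^j\hat E$ lies in $\mathbb L^1\cap\mathbb L^2$ for every $j$. So $E$ is a real function, it and all its derivatives lie in $\mathbb L^2\cap\mathbb L^\infty$, and $Q(\partial)E=\phi\ge0$. The following lemma is proved in Section 7.3.

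**Lemma 5.** *For large $r$, $\int_{B_r}|E|\ge cr^{16}$.*

*Random sources.* Put $\Lambda=n^{1/262}$, $M=\lfloor\Lambda^{d-1}\rfloor$ and $r=\Lambda^{1/512}$. Take independent variables $Y_1,\dots,Y_M$, uniform on $K/2$, and an independent uniform $\delta\in\{0,1\}^M$. Set

$$E_i(x)=E(\Lambda(x-Y_i)),\qquad h=\sum_{i=1}^M\big(\delta_iE_i-\mathbb E[\delta_iE_i]\big),$$

where the expectation is over both $\delta$ and $Y$. Since $\phi\geq0$,

$$Q(\partial)h\ge-C\Lambda^4M\Lambda^{-d}\ge-C\Lambda^3.\tag{14}$$

For $|\mathbf a|\le4$ and fixed $x$, the variable $\Lambda^{-|\mathbf a|}\partial^{\mathbf a}h(x)$ is a sum of independent, centred, bounded terms. Its variance is at most $CM\Lambda^{-d}\le C/\Lambda$. Apply Bernstein's deviation inequality on a grid of mesh $\Lambda^{-C}$, and Markov's inequality. With probability at least $3/4$,

$$\sup_\Omega|\partial^{\mathbf a}h|\le C\Lambda^{|\mathbf a|}\log\Lambda\quad(|\mathbf a|\le4),\qquad\int_\Omega h^2\le C/\Lambda.\tag{15}$$

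*Separation.* Let $\theta_i$ equal $\operatorname{sign}E_i$ on the ball $Y_i+B_{r/\Lambda}\subset K$, and $0$ elsewhere. By Lemma 5,

$$b:=\int E_i\theta_i=\Lambda^{-d}\int_{B_r}|E|\ge c\Lambda^{-d+1/32}.$$

Write $\int h^\circ\theta_i=\delta_ib+W_i$. The function $h-\delta_iE_i$ is independent of $Y_i$ and has second moment at most $C/\Lambda$ at each point. The mean of $h$ over $\Omega$ also has second moment at most $C/\Lambda$. Hence

$$\mathbb E|W_i|\le C(r/\Lambda)^d\Lambda^{-1/2}=C\Lambda^{-d}=o(b).$$

The ball around $Y_i$ meets one of the other balls with probability at most $CM(r/\Lambda)^d\le C\Lambda^{-1/2}$.

Call $i$ *good* if its ball meets no other and $|W_i|\le b/4$. With probability tending to one, all but $M/16$ indices are good. We can therefore fix $Y_1,\dots,Y_M$ so that this property and (15) hold for a set $\Sigma$ of at least half of the vectors $\delta$.

For $\delta\in\Sigma$, let $h_\delta=\kappa h$, with $\kappa=c_1\Lambda^{-3}/\log\Lambda$ and $c_1$ small. Then (11) follows from (14) and (15). Moreover,

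$$n\int_\Omega h_\delta^2\le C\Lambda^{255}/\log^2\Lambda=o(M).$$

Suppose that $\delta,\delta'\in\Sigma$ differ in at least $M/4$ places. At least $M/8$ of these indices are good for both. Their balls are disjoint, and each gives $|\int(h_\delta^\circ-h_{\delta'}^\circ)\theta_i|\ge\kappa b/2$. Therefore

$$d_1(h_\delta^\circ,h_{\delta'}^\circ)\ge\kappa Mb/16\ge c\Lambda^{-4+1/32}/\log\Lambda.$$

Since $(4-1/32)/262=127/8384$, Lemma 4 concludes. □

### 7.3. Proof of Lemma 5

On the matrices with positive upper-left entry, use the coordinates

$$\xi=\begin{pmatrix}a&u^\top\\ v&vu^\top/a+z\end{pmatrix},\qquad u,v\in\mathbb R^{15},\quad z\in\mathbb R^{15\times15}.$$

The Jacobian is $1$. Every $2\times2$ minor is a polynomial in $z$ that vanishes at $z=0$. Those containing the upper-left entry are the numbers $az_{ij}$. Thus $Q\ge a^2|z|^2$, and $r^2Q(a,u,v,z/r)$ converges as $r\to\infty$ to a positive definite quadratic form $A_{a,u,v}(z)$.

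Let $\psi\ge0$ be a non-zero test function on $(1,2)$. Let $\omega\ge0$ be a non-zero even test function on the set of invertible $15\times15$ matrices. Put

$$\Psi(\xi)=\psi(a)e^{-(|u|^2+|v|^2)/2}\hat\omega(rz),\qquad\Theta(x)=\int e^{i\langle x,\xi\rangle}\Psi(\xi)\,\mathrm d\xi.$$

We need three estimates.

First, split $x$ into blocks $x_{11},x_{12},x_{21},x_{22}$ like $\xi$. Integration in $z$ gives a factor $Cr^{-225}\omega(x_{22}/r)$. Integration in $v$ gives $C\exp(-|x_{21}+x_{22}u/a|^2/2)$. The integral of the latter in $u$ is at most $C/|\det x_{22}|$, which is $O(r^{-15})$ when $\omega(x_{22}/r)\ne0$. Hence

$$\sup|\Theta|\le Cr^{-240}.$$

Second, the derivatives of order $j$ of $\Psi$ have $\mathbb L^1$ norm at most $C_jr^j$. So $|\Theta(x)|\le C_j(r/|x|)^j$ for every $j$. The integral of $|\Theta|$ outside $B_{r^{17/16}}$ is thus smaller than any negative power of $r$.

Third, $\int E\Theta=\int\hat\phi\Psi/Q$. Replace $z$ by $z/r$ and use dominated convergence, which is justified by $Q\ge a^2|z|^2$. We find that $r^{223}\int E\Theta$ converges to

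$$\int\psi(a)e^{-(|u|^2+|v|^2)/2}\,\hat\phi(a,u,v,0)\Big[\int\frac{\hat\omega(z)}{A_{a,u,v}(z)}\,\mathrm dz\Big]\mathrm da\,\mathrm du\,\mathrm dv.$$

The bracket is the integral of $\omega$ against the Fourier transform of $1/A_{a,u,v}$. This transform is a Newtonian kernel, so the limit is positive.

Since $E$ is bounded, the three estimates give

$$\int_{B_{r^{17/16}}}|E|\ge cr^{240-223}=cr^{17}.$$

This is the claim, with $r^{17/16}$ in place of $r$. □
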